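# APPROXIMATING A RANDOM HYPERPLANE FROM A HIGH-DIMENSIONAL GRID

Claude

*Autonomous unpublished manuscript*

*Take a cube of $N=m^d$ grid vertices in $d$ dimensions, with coordinates standardized over the cube. Cut it by a hyperplane whose coefficients are independent standard normal variables, and keep only a noiseless record of the side on which each vertex falls. We determine how accurately this record fixes the direction of the coefficient vector, as $d\to\infty$ and uniformly in $m\ge2$. With probability tending to 1, every hyperplane that agrees with the record is within angle $O(d/N)$ of the truth. The centroid of these hyperplanes has error $\{\kappa+o_p(1)\}d/N$, where $\kappa\approx1.39$ is explicit, and no rule does asymptotically better. The constant is the one known for learning from independent Gaussian examples.*

## 1. Introduction

Suppose a random hyperplane has divided an $m\times\cdots\times m$ section of a grid into black and white vertices, and that only the colors are retained. Hall and Raimondo (1997) asked how well it can be recovered when the grid is planar and $m$ is large. In terms of angle, their answer is roughly the reciprocal of the number of vertices. Logarithmic corrections arise from the continued fraction of the slope. Hall and Raimondo (1998) treated curved boundaries.

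We ask what becomes of this problem when the dimension $d$ grows, so that the section is large even for $m=2$. For Gaussian coefficients the answer has no logarithmic correction, and to first order it is not random. The best achievable angular error is asymptotic in probability to $\kappa d/m^d$, uniformly in $m\ge 2$, where

$$\kappa=\frac{(\pi/2)^{1/2}}{J}\approx1.39,\qquad J=\int_{-\infty}^{\infty}\frac{\phi(u)^2}{\Phi(u)}\,du\approx0.903,\tag{1.1}$$

and $\phi$ and $\Phi$ are the standard normal density and distribution function. Moreover, any hyperplane that reproduces the colors is optimal up to a constant factor.

When $m=2$ the color patterns are the Boolean threshold functions. Their number was estimated by Zuev (1991) and by Kahn, Komlós and Szemerédi (1995). Anthony (2026) and Xie (2026) study the number of facets of the corresponding cells in coefficient space. Counting cells shows that the error cannot be of smaller order than $d/m^d$. It gives no upper bound, since cells might be very unequal in volume, or long and thin.

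Much more is known when the vertices are replaced by $N$ independent Gaussian points. Opper and Haussler (1991) calculated that the optimal misclassification rate is about $0.44\,d/N$ when $N/d$ is large; their constant is $\kappa/\pi$. Rigorous formulae for fixed $N/d$ were given by Barbier, Krzakala, Macris, Miolane and Zdeborová (2019). See also Kabluchko (2021) on high-dimensional Poisson cells. For $m=2$, Poisson behavior of a bounded number of the vertices nearest to a random hyperplane is known from number partitioning [Borgs, Chayes, Mertens and Nair (2009)]. Our problem involves a large multiple of $d$ such vertices, and these are far from independent; see Section 2.2. We know of no earlier determination of either the order or the constant for a high-dimensional grid.

Several of our tools are borrowed. Lemma 4.1 is in the spirit of the moment bounds of Rogers (1955). Lemma 4.5 bounds a low-degree likelihood ratio, as do Bandeira, Kunisky and Wein (2020) for spiked Gaussian samples. The iteration in Lemma 4.6 is a form of approximate message passing [Rangan (2011)], with polynomial nonlinearities as in Bayati, Lelarge and Montanari (2015). Its optimality is proved by an area argument of the type used by Deshpande, Abbe and Montanari (2017).

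Section 2 states the main results. Section 3 solves a version of the problem in which a rough guess at the hyperplane is supplied. All proofs are in Section 4.

## 2. Approximating a hyperplane

### 2.1. Model for the grid and the hyperplane

Let $\mathcal A$ be the set of $m\ge2$ equally spaced numbers with mean 0 and variance 1. Its spacing is $\Delta_m=\{12/(m^2-1)\}^{1/2}$, and it lies in $[-\sqrt3,\sqrt3]$. Our section of the grid is $\mathcal A^d$. Put $N=m^d$ and $D=d+1$, and let $g=(g_0,\ldots,g_d)$ be normal $N(0,I/D)$. A vertex is colored according to the sign of $g_0+g_1x_1+\cdots+g_dx_d$.

Write $V=\{-1,1\}\times\mathcal A^d$, and let $\mu$ be the uniform distribution on $V$. Since $V=-V$, the color pattern $\mathcal P$ carries the same information as the set $V_+=\{x\in V:\langle g,x\rangle>0\}$. The hyperplanes that reproduce it form the *cell*

$$\mathcal U(\mathcal P)=\{w\in\mathbb R^D:\ |w|=1,\ \langle w,x\rangle>0\text{ for all }x\in V_+\}.$$

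Given $\mathcal P$, the vector $\bar g=g/|g|$ is uniform on the cell. The *centroid* is $\hat g=E(\bar g\mid\mathcal P)$.

A *rule* is a nonzero vector computed from $\mathcal P$, possibly with independent randomization. We measure the error of a rule $w$ by the angle $\angle(g,w)$. For unit $w$, the asymptotically equivalent quantity $|\bar g-w|$ is the root mean square difference of the two affine functions over the vertices.

### 2.2. The band of near vertices

Define

$$\delta=(\pi/2)^{1/2}D/N,\qquad B_T=B_T(g)=\{x\in V:0<\langle g,x\rangle\le T\delta\}.$$

We call $\langle g,x\rangle/\delta$ the *height* of $x$. The scale is chosen so that $B_T$ has about $TD$ members.

The band takes at most $(4N+1)^D$ values, since it is determined by the position of $g$ relative to $4N$ hyperplanes in $\mathbb R^D$. For fixed $T>1$ its law is therefore asymptotically singular to that of an independent sample of about $TD$ members of $V$. We shall compare the two only through statistics that involve few vertices at a time.

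### 2.3. Main results

**THEOREM 2.1.** *There are absolute constants $C$ and $d_0$ such that, in the model of Section 2.1, for all $d\ge d_0$ and $m\ge2$,*

$$P\Big\{\sup_{w\in\mathcal U(\mathcal P)}\angle(g,w)\le Cd/N\Big\}\ge1-\exp(-d^{1/11}).$$

**THEOREM 2.2.** *In the same model, the following hold as $d\to\infty$, uniformly in $m\ge2$.*

(a) *For every $\varepsilon>0$ and every sequence of rules $w$,* $P\{\angle(g,w)\le(\kappa-\varepsilon)d/N\}\to0$.

(b) *The centroid satisfies $(N/d)\angle(g,\hat g)\to\kappa$ in probability.*

(c) *If $w$ is drawn uniformly from $\mathcal U(\mathcal P)$, then $(N/d)\angle(g,w)\to\sqrt2\,\kappa$ in probability.*

REMARK 2.1. By the Borel–Cantelli lemma, along any sequence $m=m(d)$ the bound of Theorem 2.1 holds for all large $d$ with probability 1. In the plane, with $m\to\infty$, Hall and Raimondo (1997) obtain a rate free of unbounded correction factors only for the null set of badly approximable slopes.

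REMARK 2.2 (Scope). The Gaussian hyperplane passes close to the center of the section. We do not treat hyperplanes that cut off a small corner, or colors observed with noise. Nor do we determine the best constant in Theorem 2.1.

## 3. Approximation from a hint

### 3.1. Model for the hint

Fix $a>0$. Let $S\sim N(0,I/D)$ and $v\sim N(0,a^2I/D)$ be independent, and put

$$G=S+\delta v,\qquad g=(1+a^2\delta^2)^{-1/2}G.$$

Then $g$ has the same law as before. We now observe $S$ as well as $\mathcal P$. The hint $S$ alone locates the hyperplane to within an angle of about $a\delta$.

### 3.2. The information in the colors

For $0\le p\le1$, let $\sigma(a,p)$ be the positive solution of

$$\sigma^{-2}=a^{-2}+pJ\sigma^{-1}.\tag{3.1}$$

The parameter $p$ will represent the proportion of colors used. Write $\Sigma=\operatorname{cov}(v\mid S,\mathcal P)$, and let $H$ denote entropy, with natural logarithms.

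**THEOREM 3.1.** *Fix $a>0$ and put $\sigma=\sigma(a,1)$. As $d\to\infty$, uniformly in $m\ge 2$, $\operatorname{tr}\Sigma\to\sigma^2$ in probability, and*

$$D^{-1}H(\mathcal P\mid S)\to\Psi(a)\equiv\log(a/\sigma)+\tfrac12(1-\sigma^2/a^2).$$

As $a\to\infty$ we have $\sigma(a,1)\uparrow1/J$, and $\delta/J\sim\kappa d/N$. This explains (1.1). Showing that the hint can be removed altogether needs a separate argument, which uses Theorem 2.1.

## 4. Proofs

Throughout, $T\ge2$ is fixed and $d$ is large, depending on $T$ but not on $m$. Limits are taken along an arbitrary sequence $m=m(d)$, which gives uniformity in $m$. Constants $c,C>0$ are absolute unless stated otherwise.

For $x_1,\ldots,x_k\in V$, put $\Gamma=(\langle x_i,x_j\rangle/D)$ and $R=\Gamma-I$. Write $P_\mu$ and $E_\mu$ when the $x_i$ are drawn independently from $\mu$. Their coordinates are then independent, bounded and standardized. By Hoeffding's inequality and Vershynin [(2018), Theorem 4.6.1], for an absolute $c_0>0$,

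$$P_\mu(\max|R_{ij}|>t)\le2k^2e^{-cDt^2},\qquad P_\mu(\|R\|>\tfrac14)\le e^{-c_0D}\quad(k\le c_0D).\tag{4.1}$$

The heights of fixed, linearly independent $x_1,\ldots,x_k$ have joint density

$$(D/|V|)^k(\det\Gamma)^{-1/2}\exp(-\tfrac12\delta^2b^{\mathsf T}\Gamma^{-1}b),\qquad b\in\mathbb R^k.\tag{4.2}$$

### Proof of Theorem 2.1

The first lemma contains all the arithmetic that we need.

**LEMMA 4.1.** *For $1\le k\le d^{1/7}$, we have $E_\mu\{(\det\Gamma)^{-1};\det\Gamma>0\}\le d^{4k}$ and $E|B_T|^k\le d^{Ck^2}$.*

PROOF. Let $\rho=\det(D\Gamma)^{1/(2k)}$. This is the geometric mean of the distances from each $x_i$ to the span of its predecessors. Members of $\mathcal A$ are integer multiples of $\Delta_m/2\in[1/m,1]$, so the Cauchy–Binet formula gives $\rho=0$ or $\rho\ge1/m$.

Consider a subspace of dimension less than $k$. By choosing a maximal minor of a basis, we find pivot coordinates in terms of which every other coordinate is, on the subspace, a linear combination with coefficients in $[-1,1]$. If $x$ is within $t$ of the subspace, each nonpivot coordinate is within $kt$ of a value determined by the pivots. For a coordinate in $\mathcal A$ this has probability at most $kt+1/m$. Hence, for $1/m\le t\le1/d$,

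$$P_\mu(0<\rho\le t)\le k(2kt)^{d-k}\le t^{d/3}.$$

The probability vanishes for $t<1/m$. Therefore $E_\mu(\rho^{-2k};\rho>0)\le d^{2k}+1$, which proves the first bound.

Any $k$-tuple from $B_T$ contains a basis $x_1,\ldots,x_r$ of its span that has maximal volume. All its members are combinations of this basis with coefficients in $[-1,1]$. Let $L$ be the number of such combinations that lie in $V$. By (4.2),

$$E|B_T|^k\le\sum_{r\le k}(TD)^rE_\mu\{(\det\Gamma)^{-1/2}L^k;\det\Gamma>0\},\tag{4.3}$$

where $\Gamma$ now refers to the basis.

By Cramer's rule the coefficients of these combinations are rational, with denominators at most $r!\,m^r\le m^{r^2}$. If $q$ is the largest reduced denominator among them, then $L\le(3q^2)^r$.

Fix a coefficient vector whose $i$th entry has denominator $q\ge2$, and condition on all basis vectors except $x_i$. For the combination to lie in $V$, each of the last $d$ coordinates of $x_i$ must have its index in $\mathcal A$ in a prescribed residue class modulo $q$. Each does so with probability at most $\lceil m/q\rceil/m\le\min(q,m)^{-1/2}$. Also $\min(q,m)\ge\max(2,q^{1/r^2})$. There are at most $(3q^2)^r$ coefficient vectors to consider, so

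$$E_\mu(L^{2k};\det\Gamma>0)\le3^{2kr}+\sum_{q\ge2}(3q^2)^{r(2k+1)}2^{-d/4}q^{-d/(4r^2)}\le C^{k^2}.$$

Now apply the Cauchy–Schwarz inequality in (4.3). $\square$

Call a tuple *good* if $\max|R_{ij}|\le d^{-1/3}$. Let $\sum^{\ne}$ denote summation over ordered tuples of distinct points.

**LEMMA 4.2.** *Let $k\le d^{1/8}$, and let $f$ be a function of $k$ vertices and their heights, with $|f|\le1$. Then*

$$E\sum\nolimits^{\ne}_{B_T}f=D^k\int_{[0,T]^k}E_\mu\{f\,(\det\Gamma)^{-1/2};\text{ good}\}\,db+O\{\exp(-cd^{1/3})\}.$$

PROOF. For good tuples use (4.2), noting that $\delta$ is exponentially small in $d$.

Let $\mathcal B$ be the event that some tuple of distinct members of $B_T$ is not good. Then some singleton or pair is not good. Two distinct members of $B_T$ are linearly independent, because proportional members of $V$ are equal or opposite. Thus (4.1), (4.2), Lemma 4.1 and the Cauchy–Schwarz inequality give

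$$P(\mathcal B)\le\exp(-cd^{1/3}).\tag{4.4}$$

Tuples that are not good contribute at most $\{E|B_T|^{2k}P(\mathcal B)\}^{1/2}$. This has the required size, since $k^2\log d=o(d^{1/3})$. $\square$

A *statistic of degree at most $\ell$* is a function of a finite point set $Q$ of the form $F(Q)=\sum_{k\le\ell}\sum^{\ne}_Qf_k$. The $f_k$ are its *kernels*. Sums and products of statistics are statistics.

We next compare the thin band with a sparse sample from a thick one. For $0\le\lambda\le\frac12$, put $\beta=\lambda/(1-\lambda)$. Given $g$, form $Q_\lambda$ by including each $x\in V$ independently with probability

$$(TD/|V|)(1+\beta)^{1/2}\exp(-\tfrac12\beta\langle g,x\rangle^2).$$

**LEMMA 4.3.** *Let $F\ge0$ have degree at most $\ell$, where $1\le\ell\le d^{1/9}$, and kernels bounded by $d^{A\ell}$, where $A$ is fixed. Then, with $C_A$ depending only on $A$,*

$$EF(B_T)\le C_A^{\ell}\sup_{0\le\lambda\le1/2}EF(Q_\lambda)+d^{-\ell}.$$

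PROOF. Integrating over $g$ shows that $k$ distinct vertices all belong to $Q_\lambda$ with probability $(TD/|V|)^k\det(I+\lambda R)^{-1/2}$. Define

$$h(\lambda)=\sum_{k\le\ell}(TD)^kE_\mu\{f_k\det(I+\lambda R)^{-1/2};\text{ good}\}.$$

Up to errors $O\{\exp(-cd^{1/3})\}$, we have $EF(Q_\lambda)=h(\lambda)$ by (4.1), and $EF(B_T)=h(1)$ by Lemma 4.2.

Good tuples have $\|R\|\le d^{-2/9}$. So $h$ is analytic on the complex disc $|\lambda|\le d^{1/5}$, where it is bounded by $d^{(A+2)\ell}$. Its Taylor polynomial of degree $n=\lceil5(A+4)\ell\rceil$ is therefore within $2d^{-2\ell}$ of it on $[0,1]$. By the extremal property of Chebyshev polynomials, a polynomial of degree $n$ has modulus at 1 at most $6^n$ times its maximum modulus on $[0,\frac12]$. The lemma follows. $\square$

**LEMMA 4.4.** *There is an absolute $T_0\ge8$ such that, for each fixed $T\ge T_0$, the following hold with probability at least $1-\exp(-d^{1/11})$:*

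(a) $\frac12\le|g|\le2$, $|B_T|\le2TD$ *and* $|\sum_{B_T}x|\le CT^{1/2}D$;

(b) $\sum_{B_T}\langle w,x\rangle^2\le2TD|w|^2$ *for all $w$, and* $\sum_{B_T}\langle w,x\rangle^2\ge\frac12TD|w|^2$ *for all $w\perp g$*;

(c) $\sum_{K}\langle w,x\rangle^2\le2D|w|^2$ *for all $w$ and all $K\subseteq B_T$ with $|K|\le cD/\log T$.*

PROOF. Put $n=TD$, $q=\lceil d^{1/10}\rceil$ and $M(Q)=n^{-1}\sum_Qxx^{\mathsf T}$.

We first study $Q_\lambda$, conditional on $g$. Inclusion probabilities are at most $\sqrt2\,n/|V|$, and $E_\mu\langle w,x\rangle^{2k}\le C^kk!$ for unit $w$. Apply Bernstein's inequality on a $\frac14$-net of the unit sphere. It shows that $\sum x$ and $\sum xx^{\mathsf T}$ are within $C[\{n(D+t)\}^{1/2}+D+t]$ of their conditional means, in Euclidean and operator norm, with probability at least $1-e^{-t}$. These deviations therefore have $L^{4q}$ norm at most $C(nD)^{1/2}$.

The conditional mean of $\sum x$ is zero by symmetry. That of $M$ is

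$$-(1+\beta)^{1/2}E_\zeta(\nabla^2\chi)(\zeta g),$$

where $\zeta\sim N(0,\beta)$ and $\chi$ is the characteristic function of $\mu$. Outside an event of probability $\exp(-cd^{1/3})$, both $\max|g_j|$ and $||g|^2-1|$ are at most $d^{-1/3}$. Expanding the logarithm of each factor of $\chi$ then gives, for bounded $\zeta$,

$$-(\nabla^2\chi)(\zeta g)=e^{-\zeta^2/2}(I-\zeta^2gg^{\mathsf T})+o(1)$$

in operator norm. Since $\|\nabla^2\chi\|\le1$ everywhere, the conditional mean of $M$ is $I-\lambda gg^{\mathsf T}+o(1)$ there, uniformly in $\lambda$, and has norm at most $\sqrt2$ always. Consequently

$$M(Q_\lambda)-I=-\lambda gg^{\mathsf T}+\Xi,\qquad(E\|\Xi\|^{4q})^{1/(4q)}\le CT^{-1/2}.\tag{4.5}$$

Let $\alpha_i$ be the eigenvalues of $M-I$. Apply Lemma 4.3, with $\ell=4q$ and an absolute $A$, to $F_1=|\sum x|^{2q}$ and

$$F_2=\sum_{i<j}(\alpha_i\alpha_j)^{2q}=\tfrac12\big[\{\operatorname{tr}(M-I)^{2q}\}^2-\operatorname{tr}(M-I)^{4q}\big].$$

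Under (4.5), the two largest $|\alpha_i|$ are at most $|g|^2+\|\Xi\|$ and $\|\Xi\|$. So $EF_2(Q_\lambda)\le D^2(CT^{-1/2})^{2q}$, while $EF_1(Q_\lambda)\le(CnD)^q$.

By Markov's inequality, with probability at least $1-2e^{-q}$ the band satisfies $|\sum x|\le CT^{1/2}D$, and the product of its two largest $|\alpha_i|$ is at most $CT^{-1/2}$. If $T_0$ is large, all eigenvalues of $M(B_T)$ except at most one therefore lie in $[\frac34,\frac54]$.

By Lemma 4.1 we may also assume that $|B_T|\le\exp(d^{1/3})$. Then $\bar g^{\mathsf T}M\bar g\le4|B_T|T^2\delta^2/n=o(1)$, so the exceptional eigenvalue is near 0. This gives the upper bound in (b). For unit $w\perp g$, the trace of $M$ on the plane spanned by $w$ and $g$ is at least $\frac34$, which gives the lower bound. Taking the trace of $M$ and using (4.4) gives $|B_T|\le2n$.

For (c), let $\varepsilon=c/\log T$. Suppose some subset of $B_T$ of size at most $\varepsilon D$ has $\|R\|>\frac14$, and take a minimal one, of size $k$. Outside $\mathcal B$ we have $k\ge3$. Let $R^{(i)}$ be $R$ with row and column $i$ replaced by zeros. Then

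$$\sum_iR^{(i)}=(k-2)R+\operatorname{diag}R.$$

By minimality the left-hand side has norm at most $(k-1)/4$, and $\|\operatorname{diag}R\|\le\frac14$. Hence $\|R\|\le k/\{4(k-2)\}\le\frac34$, and $(\det\Gamma)^{-1/2}\le2^k$. By (4.1) and (4.2), the expected number of such subsets is at most

$$e^{-c_0D}\sum_{k\le\varepsilon D}(2n)^k/k!\le e^{-c_0D}(2eT/\varepsilon)^{\varepsilon D}\le e^{-c_0D/2},$$

provided $c$ is small. Since $\|R\|\le\frac14$ implies the bound in (c), the proof is complete. $\square$

We can now derive Theorem 2.1. Work on the event of Lemma 4.4, and let $h\perp g$ be such that $g+h$ reproduces $\mathcal P$.

Discard the $\lfloor cD/\log T\rfloor$ largest of the numbers $\langle h,x\rangle^2$, $x\in B_T$. By (b) and (c), those remaining sum to at least $TD|h|^2/4$, and each is at most $C|h|^2\log T$. Therefore

$$\sum_{B_T}|\langle h,x\rangle|\ge cT(\log T)^{-1/2}D|h|.$$

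On the other hand $\langle h,x\rangle>-T\delta$ on $B_T$, so by (a),

$$\sum_{B_T}|\langle h,x\rangle|\le\Big\langle h,\sum_{B_T}x\Big\rangle+2T\delta|B_T|\le CT^{1/2}D|h|+4T^2D\delta.$$

Taking $T$ to be a large absolute constant gives $|h|\le C\delta$. This bounds $\angle(g,w)$ for all $w$ in the cell that make an acute angle with $g$. The cell is spherically convex, so it contains no other $w$. $\square$

### Proof of Theorem 3.1

For $x\in V$ with $\langle S,x\rangle>0$, write

$$b_x=\langle S,x\rangle/\delta,\qquad z_x=\langle v,x\rangle,\qquad Y_x=\operatorname{sgn}(b_x+z_x).$$

Given $S$, the signs $Y_x$ are equivalent to $\mathcal P$. Give the vertices independent marks $e_x$, uniform on $[0,1]$.

Let $\Pi$ be the set of points $\xi=(x,b_x,e_x)$ with $x\in B_T(S)$. It is independent of $v$. Let $\nu$ be Lebesgue measure on $[0,T]\times[0,1]$, and let $Q$ be a Poisson process with intensity $\Lambda=D\mu\otimes\nu$, also independent of $v$. In Steps 1 and 2, constants may depend on all fixed parameters.

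STEP 1 (Comparison with a Poisson process).

**LEMMA 4.5.** *If $F$ has bounded degree and its kernels are bounded by a fixed power of $d$, then $|EF(\Pi)|\le C\{EF(Q)^2\}^{1/2}+o(1)$.*

PROOF. Write $F=\sum_kI_k(h_k)$, a finite sum of multiple Wiener–Itô integrals with symmetric, polynomially bounded kernels. Then

$$EF(Q)^2=\sum_kk!\,\|h_k\|^2_{L^2(\Lambda^k)};\tag{4.6}$$

see Last and Penrose [(2018), Chapter 12]. Here $I_k(h)$ is defined for every finite point set. It is the sum over $K\subseteq\{1,\ldots,k\}$, with sign $(-1)^{k-|K|}$, of $h$ summed over distinct points in the arguments $K$ and integrated against $\Lambda$ in the others.

By Lemma 4.2 and (4.1),

$$EI_k(h_k)(\Pi)=\int_{\rm good}h_ku_k\,d\Lambda^k+o(1),\qquad u_k=\sum_K(-1)^{k-|K|}\det(I+R_K)^{-1/2},$$

where $R_K$ is the principal submatrix indexed by $K$.

The function $u_k$ is analytic near $R=0$. It vanishes if row and column $i$ of $R$ vanish, and is unchanged if their off-diagonal entries change sign. So in each monomial of its Taylor series, every index occurs a positive even number of times. Each monomial thus has degree at least $k$, and $|u_k|\le C\max|R_{ij}|^k$ on good tuples. By (4.1), $\int_{\rm good}u_k^2\,d\Lambda^k=O(1)$. Now use (4.6) and the Cauchy–Schwarz inequality. $\square$

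We shall apply the lemma to $(F-c)^2$, conditionally on $v$ and on the event $|v|\le2a$. It gives

$$F(Q)\to c\text{ in }L^4\quad\Longrightarrow\quad F(\Pi)\to c\text{ in probability}.\tag{4.7}$$

STEP 2 (An estimator of $v$). Put $\psi=\phi/\Phi$.

**LEMMA 4.6.** *Fix $a>0$, $p\in[0,1]$ and $\varepsilon>0$. For every sufficiently large fixed $T$, there exist a constant $\tilde\sigma\le a$ within $\varepsilon$ of $\sigma(a,p)$, a vector $\theta$, and numbers $\omega_x$ for $x\in B_T(S)$, with the following properties. Sums are over $B_T(S)$.*

(a) *$\theta$ is a function of $S$, the marks, and those $Y_x$ with $x\in B_T(S)$ and $e_x\le p$. In probability, $|\theta-v|^2\to\tilde\sigma^2$ and $|\theta|^2\to a^2-\tilde\sigma^2$.*

(b) *The measure placing mass $1/D$ at each $(b_x,e_x,z_x,\omega_x)$ converges in probability, weakly and with all moments, to the product of $\nu$ and the law of $(z,\omega)$. Here $\omega$ and $z-\omega$ are independent centered normal variables with variances $a^2-\tilde\sigma^2$ and $\tilde\sigma^2$. If $e_x>p$, then $\omega_x=\langle\theta,x\rangle$.*

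(c) *If $p=1$, put $F_x=\tilde\sigma^{-1}Y_x\psi\{Y_x(b_x+\omega_x)/\tilde\sigma\}$. With probability tending to 1,*

$$D^{-1}\sum(\langle\theta,x\rangle-\omega_x-\tilde\sigma^2F_x)^2\le\varepsilon,\qquad\Big|D^{-1}\sum F_xx-a^{-2}\theta\Big|\le\varepsilon.$$

PROOF. We analyze an iteration on $Q$, transfer the results to $\Pi$, and then choose its nonlinearities.

*Orders of statistics.* Define

$$\partial_\xi A=A(Q+\xi)-A(Q),\qquad\mathcal Ku=\sum_{\xi\in Q}u(\xi,Q-\xi)-\int u(\xi,Q)\,d\Lambda.$$

Mecke's formula gives $E(A\,\mathcal Ku)=E\int u\,\partial_\xi A\,d\Lambda$. Direct substitution gives

$$\partial_\xi\mathcal Ku=u(\xi)+\mathcal K\partial_\xi u,\qquad A\,\mathcal Ku=\mathcal K\{u(A+\partial A)\}+\int u\,\partial_\xi A\,d\Lambda.\tag{4.8}$$

Statistics may depend on $v$ and on auxiliary independent points with law $\Lambda/(TD)$. Say that $A$ has *order* $\alpha$ if it has bounded degree and, for all $r\ge0$ and $q\ge2$,

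$$\|\partial_{\xi_1}\cdots\partial_{\xi_r}A\|_q=O(D^{\alpha-r/2}),$$

where the $\xi_i$ are further auxiliary points. Orders add under multiplication, and are preserved by averaging over an auxiliary point.

The operator $\mathcal K$ raises order by at most $\frac12$. To see this, let $u$ have order $\alpha$ and use induction on its degree. By (4.8) and the induction hypothesis, $w=\partial_\xi\mathcal Ku$ has order $\alpha$. This deals with $r\ge1$. For even $q$, Mecke's formula with $A=(\mathcal Ku)^{q-1}$ gives

$$\|\mathcal Ku\|_q^q\le CD\|u\|_q\big(\|w\|_q\|\mathcal Ku\|_q^{q-2}+\|w\|_q^{q-1}\big),$$

whence $\|\mathcal Ku\|_q=O(D^{\alpha+1/2})$.

Call a vector statistic of $(Q,v)$ *flat* if its coordinates have order $-\frac12$, uniformly. For example, $v$ is flat. If $\theta$ is flat, then $\max|\theta_j|\to0$ in probability. By Khintchine's inequality, $\langle\theta,x\rangle$ has order 0 for an auxiliary $x$. For quantities of order 0, convergence in probability implies convergence in every $L^q$.

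*The iteration.* Start from $\theta^0=0$. Given polynomials $q_t$, put

$$f_t(\xi,\omega)=1(e\le p)\,Y\,q_t\{Y(b+\omega)\},\qquad Y=\operatorname{sgn}(b+z),\quad z=\langle v,x\rangle,$$

and define

$$\theta^{t+1}(Q)=c_t\Big\{D^{-1}\sum_{\xi\in Q}x\,f_t\big(\xi,\langle\theta^t(Q-\xi),x\rangle\big)-\beta_t\theta^t(Q)\Big\}.\tag{4.9}$$

The constants $c_t$ and $\beta_t$ are specified below. Points with $e>p$ have no effect on the iterates.

We show by induction that the iterates are flat, and that all inner products among $v,\theta^0,\theta^1,\ldots$ converge in probability to constants. Assume this up to time $t$. For an auxiliary $\xi$, put $\omega_s=\langle\theta^s(Q),x\rangle$ and $f_s[\xi]=f_s(\xi,\omega_s)$. By Lindeberg's theorem, the law of $(z,\omega_0,\ldots,\omega_t)$ given $(Q,v)$ converges in probability, with moments, to a fixed centered normal law. Write $E^*$ for integration against the product of this law and $\nu$.

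The function $\bar f_t(z,\omega)=\int f_t\,d\nu$ is a polynomial in $\omega$ whose coefficients are bounded Lipschitz functions of $z$. Let $\alpha_tz+\beta_t\omega_t$ be its linear regression on $(z,\omega_t)$ under the normal limit. The value of $\beta_0$ is immaterial. Since $E_\mu xx^{\mathsf T}=I$, (4.9) becomes

$$\theta^{t+1}=c_t(\alpha_tv+Z^t+h^t),\tag{4.10}$$

where

$$Z^t=D^{-1}\mathcal K(xf_t[\xi]),\qquad h^t=E_\mu\{x(\bar f_t-\alpha_tz-\beta_t\omega_t)\}.$$

The vector $Z^t$ is flat. So is $h^t$. Indeed, deleting the $j$th terms from the sums $z$ and $\omega_t$ changes the factor in parentheses by a statistic of order $-\frac12$, and makes that factor independent of $x_j$.

Furthermore,

$$|h^t|^2=E_\mu\{\langle h^t,x\rangle(\bar f_t-\alpha_tz-\beta_t\omega_t)\}\to0.$$

This follows from Lindeberg's theorem for $(\langle h^t,x\rangle,z,\omega_t)$, because the regression residual is uncorrelated with every centered variable jointly normal with $(z,\omega_t)$.

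Next, $\langle Z^t,v\rangle=D^{-1}\mathcal K(zf_t[\xi])$ has order $-\frac12$. For $s\le t$, the first identity in (4.8) gives

$$\langle x,\partial_\xi Z^s\rangle=D^{-1}|x|^2f_s[\xi]+D^{-1}\mathcal K(\langle x,x'\rangle\,\partial_\xi f_s[\xi']),\tag{4.11}$$

where $\mathcal K$ acts on $\xi'$. This differs from $f_s[\xi]$ by a statistic of order $-\frac12$. The second identity, summed over coordinates, now gives

$$\langle Z^t,Z^s\rangle=D^{-1}\mathcal K\big(f_t[\xi]\langle x,Z^s+\partial_\xi Z^s\rangle\big)+D^{-1}\int f_t[\xi]\langle x,\partial_\xi Z^s\rangle\,d\Lambda\to E^*f_tf_s,\tag{4.12}$$

since the first term has order $-\frac12$. With (4.10), this completes the induction.

The expansion behind (4.6) gives $\int E(\partial_\xi A)^2d\Lambda\le\ell EA^2$ for statistics of degree at most $\ell$. Hence $E\langle x,\partial_\xi h^t\rangle^2\le CE|h^t|^2\to0$. By (4.10) and (4.11),

$$\langle x,\partial_\xi\theta^{t+1}\rangle-c_tf_t[\xi]\to0\quad\text{in every }L^q.\tag{4.13}$$

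*Transfer to the grid.* If $u$ has order 0, then $D^{-1}\sum_Qu(\xi,Q-\xi)$ differs from $D^{-1}\int u\,d\Lambda$ by $D^{-1}\mathcal Ku$, which tends to 0. So averages over $Q$ have the limits just found for an auxiliary point.

Now run (4.9) on $\Pi$, and put $\omega_{t,x}=\langle\theta^t(\Pi-\xi),x\rangle$. By (4.7), the inner products have the same limits as before. All polynomial moments of $(b_x,e_x,z_x,\omega_{0,x},\ldots,\omega_{t,x})$, weighted by $1/D$, converge to those of $E^*$. Also, by (4.13),

$$D^{-1}\sum\{\langle\theta^{t+1},x\rangle-\omega_{t+1,x}-c_tf_t(\xi,\omega_{t,x})\}^2\to0.\tag{4.14}$$

The limiting measure is determined by its moments. So convergence extends to almost everywhere continuous test functions of polynomial growth.

*Choice of nonlinearities.* For $p=0$ take $t=0$. Let $p>0$, and set

$$\gamma_t=E^*f_t^2,\qquad c_t=\alpha_ta^2/(\alpha_t^2a^2+\gamma_t).$$

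By (4.10) and (4.12), in the limit $\omega_t$ is independent of $z-\omega_t$. The variance $\sigma_t^2$ of the latter satisfies $\sigma_0=a$ and $\sigma_{t+1}^{-2}=a^{-2}+\alpha_t^2/\gamma_t$.

Consider first the recursion for the limiting covariances when $f_t$ is replaced by

$$F_t=1(e\le p)\,\sigma_t^{-1}Y\psi\{Y(b+\omega_t)/\sigma_t\}=1(e\le p)\,\sigma_t^{-2}E(z-\omega_t\mid b,Y,\omega_t).$$

Put $I_t=E^*F_t^2$. Then $\alpha_t=\gamma_t=-\beta_t=I_t$ and $c_t=\sigma_{t+1}^2$. Moreover,

$$I_t=p\sigma_t^{-2}\int_0^TE\,\iota\{(b+\omega_t)/\sigma_t\}\,db,\qquad\iota=\frac{\phi^2}{\Phi(1-\Phi)}.$$

The function $\iota$ is even, with $\int_0^\infty\iota=J$, and $\omega_t$ is symmetric. So as $T\to\infty$ the recursion becomes $\sigma_{t+1}^{-2}=a^{-2}+pJ/\sigma_t$, whose solution decreases to $\sigma(a,p)$.

In this recursion, for every $T$, we also have $\operatorname{cov}(\omega_{t+1},\omega_t)=\operatorname{var}\omega_t$. This is trivial for $t=0$. If it holds at $t-1$, then $z-\omega_t$ is independent of $(\omega_t,\omega_{t-1})$, and

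$$E^*F_tF_{t-1}=\sigma_t^{-2}E^*\{(z-\omega_t)F_{t-1}\}=\sigma_{t-1}^{-2}E^*\{(z-\omega_{t-1})F_{t-1}\}=I_{t-1}.$$

Thus the covariance at $t$ is $\sigma_{t+1}^2\sigma_t^2I_{t-1}(I_ta^2+1)=a^2-\sigma_t^2$, as claimed. Consequently

$$\operatorname{var}(\omega_{t+1}-\omega_t)=\sigma_t^2-\sigma_{t+1}^2,\qquad E^*(F_t-F_{t-1})^2=I_t-I_{t-1}.\tag{4.15}$$

Choose $t$ large, and then any sufficiently large $T$. Then $\sigma_t$ is as close as we wish to $\sigma(a,p)$, and both quantities in (4.15) are as small as we wish.

Finally, choose $q_0,\ldots,q_t$ in turn so that $E^*(f_s-F_s)^2\le\eta$, with $F_s$ computed from the current $\sigma_s$. This is possible because polynomials are dense in $L^2$ of a finite measure with exponential moments. As $\eta\to0$, all constants and covariances tend to those of the preceding recursion, by induction on $s$.

Take $\theta=\theta^t$, $\omega_x=\omega_{t,x}$ and $\tilde\sigma=\sigma_t$. Parts (a) and (b) have been proved. The first bound in (c) follows from (4.14) and (4.15).

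For the second, (4.9) gives $D^{-1}\sum xf_t=\theta^{t+1}/c_t+\beta_t\theta^t$. With the limiting constants this equals

$$a^{-2}\theta^t+\sigma_{t+1}^{-2}(\theta^{t+1}-\theta^t),$$

and the last term is small by (4.15). By Lemma 4.4(b), replacing $f_t$ by $F_t$ changes $D^{-1}\sum xf_t$ by at most $(2T\eta)^{1/2}+o_p(1)$. Since $\eta$ is chosen after $T$, this proves (c). $\square$

STEP 3 (Upper bound for the entropy). Let $h(u)$ be the entropy of a sign that is positive with probability $\Phi(u)$. Two integrations by parts give

$$\int_0^\infty h=-\int_{-\infty}^\infty\Phi\log\Phi=J.$$

Divide $B_T(S)$ into $n$ groups, according as $k/n<e_x\le(k+1)/n$ for $0\le k<n$. Predict the signs in group $k$ from earlier groups by using Lemma 4.6 with $p=k/n$. Specifically, give the value $y$ of $Y_x$ the probability

$$\pi_x(y)=\eta+(1-2\eta)\Phi\{y(b_x+\langle\theta,x\rangle)/\tilde\sigma\}.$$

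Given $S$, the marks and the earlier groups, the entropy of group $k$ is at most $-E\sum\log\pi_x(Y_x)$.

The summands are bounded, and $|B_T(S)|/D$ is bounded in $L^2$ by Lemma 4.2. So we may use Lemma 4.6(b) to pass to the limit, and then let $\eta\to0$. After division by $D$, the resulting bound is

$$n^{-1}\int_0^TEh\{(b+\omega)/\tilde\sigma\}\,db\le n^{-1}J\tilde\sigma.$$

For the remaining vertices, $P(Y_x=1\mid S)=\Phi\{b_xD^{1/2}/(a|x|)\}$. By (4.2) with $k=1$, and since $|x|^2\le3D$, those with $b_x>T$ contribute entropy at most $Da\int_{T/(\sqrt3a)}^\infty h$. Let $T\to\infty$, then $\varepsilon\to0$, then $n\to\infty$. We obtain

$$\limsup D^{-1}H(\mathcal P\mid S)\le J\int_0^1\sigma(a,p)\,dp=\Psi(a),\tag{4.16}$$

where the integral is evaluated by substituting $pJ=\sigma^{-1}-\sigma/a^2$.

STEP 4 (Completion). Write $s=a^{-2}$ and $r(s)=\sigma(s^{-1/2},1)^2$. Differentiating (3.1) shows that $d\Psi/ds=\{r(s)-s^{-1}\}/2$. Also $\Psi\to0$ as $s\to\infty$. Hence

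$$\Psi(s_0^{-1/2})=\tfrac12\int_{s_0}^\infty\{s^{-1}-r(s)\}\,ds.\tag{4.17}$$

Up to a constant factor, the hint is $(s^{1/2}/\delta)g+g^*$, where $g^*$ is an independent copy of $g$. Therefore

$$r_d(s)\equiv\delta^{-2}E|g-E(g\mid S,\mathcal P)|^2=(1+\delta^2/s)^{-1}E\operatorname{tr}\Sigma$$

is nonincreasing in $s$, and is at most $(s+\delta^2)^{-1}$.

Take $\theta$ from Lemma 4.6 with $p=1$, projected onto the ball of radius $2a$. Then $\operatorname{tr}\Sigma\le E(|v-\theta|^2\mid S,\mathcal P)$, and the right-hand side tends to $\tilde\sigma^2$ in $L^1$. Since $\varepsilon$ is arbitrary,

$$E\{\operatorname{tr}\Sigma-r(s)\}_+\to0,\qquad\limsup r_d(s)\le r(s).\tag{4.18}$$

Guo, Shamai and Verdú (2005) showed that if $X$ has finite variance and $Z$ is an independent standard normal vector, then the derivative in $t$ of the mutual information $I(X;t^{1/2}X+Z)$ is half the minimum mean squared error for $X$. Apply this to $D^{1/2}g$, with and without conditioning on $\mathcal P$. Since

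$$0\le H(\mathcal P\mid S)=H(\mathcal P)-I(g;S)+I(g;S\mid\mathcal P),$$

we find that at $s=s_0$,

$$D^{-1}H(\mathcal P\mid S)\ge\tfrac12\int_{s_0}^\infty\{(s+\delta^2)^{-1}-r_d(s)\}\,ds.\tag{4.19}$$

Fatou's lemma and (4.16)–(4.19) give the limit of the entropy.

Suppose that $r_d(s_0)\le r(s_0)-\eta$ along a subsequence, for some $\eta>0$. By monotonicity, $\limsup r_d(s)<r(s)$ along it, throughout an interval to the right of $s_0$. Then (4.17)–(4.19) contradict (4.16). So $r_d(s_0)\to r(s_0)$. Together with the first part of (4.18), this gives $\operatorname{tr}\Sigma\to r(s_0)$ in probability. $\square$

### Proof of Theorem 2.2

STEP 1 (Lower bound). Let $w$ be a rule, and supply a hint with parameter $a$. Given $(S,\mathcal P,w)$, the vector $v$ has the $N(0,a^2I/D)$ law conditioned on a convex set. By the inequality of Brascamp and Lieb (1976), every 1-Lipschitz function of $v$ then has conditional variance at most $a^2/D$. In particular, $\|\Sigma\|\le a^2/D$.

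The quantity $\delta^{-1}\operatorname{dist}(G,\mathbb Rw)$ is such a function, and its conditional mean square is at least $\operatorname{tr}\Sigma-\|\Sigma\|$. By Theorem 3.1 it is at least $\sigma(a,1)-o_p(1)$. Since $|G|\to1$ and $a$ is arbitrary,

$$\delta^{-1}\operatorname{dist}(\bar g,\mathbb Rw)\ge J^{-1}-o_p(1).\tag{4.20}$$

This proves (a).

STEP 2 (Removing the hint). We show that two conditionally independent hints lead to nearly the same estimate. Fix $a\ge1$, then $\varepsilon$ small depending on $a$, and then $T$ large. Constants $C_a$ depend only on $a$. All assertions in this step hold with probability tending to 1.

Apply Lemma 4.6 with $p=1$; we may assume that $\frac14\le\tilde\sigma\le2$. Put $w=S/\delta+\theta$. For $x\in B_T(S)$, put $y=Y_xx$ and $u_y=Y_x(b_x+\omega_x)/\tilde\sigma$. These $y$ form the set

$$K=\{y\in V_+:|\langle S,y\rangle|\le T\delta\}.$$

Write $\rho(u)=u+\psi(u)$. Parts (a) and (c) of the lemma give

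$$\langle w,y\rangle=\tilde\sigma\rho(u_y)+\epsilon_y,\qquad\sum_K\epsilon_y^2\le2\varepsilon D,\qquad\Big|\sum_K\psi(u_y)y\Big|\le CD/a.\tag{4.21}$$

Given $\mathcal P$, draw an independent copy of $(S,v)$ and the marks from their conditional distribution. Denote the resulting objects by primes. The copy has the same unconditional law as the original, and the same $V_+$.

Let $\gamma=|G|/|G'|$, which tends to 1. Then (4.21) holds for $\gamma w'$, $u'$ and $K'$. Theorem 2.1 gives $|G-\gamma G'|\le C\delta$. Hence

$$|w-G/\delta|+|\gamma w'-G/\delta|\le C,\qquad|S-G|+|\gamma S'-G|\le Ca\delta.\tag{4.22}$$

In particular, $h=w-\gamma w'$ has $|h|\le C$.

We first restrict the last sum in (4.21) to $K\cap K'$. Under the limiting law in Lemma 4.6(b), $u\ge b/4$ whenever $|z|$ and $|\omega|$ are less than $b/2$. Also $\psi(u)\le1+|u|$ always, and $\psi(u)\le e^{-u^2/2}$ for $u\ge0$. So the moments of $\psi(u)$ have Gaussian decay in $b$, and

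$$\sum_K\{\psi(u_y)^2+\psi(u_y)^8\}\le C_aD,\qquad\sum_{K:\,b_x>\sqrt T}\psi(u_y)^2\le C_aT^{-2}D.\tag{4.23}$$

A member of $K\setminus K'$ with $b_x\le\sqrt T$ satisfies $|\langle S-\gamma S',y\rangle|\ge T\delta/2$. By (4.22), and Lemma 4.4(b) for $B_{\sqrt T}(S)$, there are at most $C_aT^{-3/2}D$ of these. Hölder's inequality and (4.23) give $\sum_{K\setminus K'}\psi(u_y)^2\le C_aT^{-9/8}D$. By Lemma 4.4(b) again,

$$\Big|\sum_{K\setminus K'}\psi(u_y)y\Big|^2\le C_aT^{-1/8}D^2\le(D/a)^2.$$

The same holds for the copy. Therefore

$$\Big|\sum_{K\cap K'}\{\psi(u_y)-\psi(u'_y)\}\langle h,y\rangle\Big|\le CD/a.$$

By (4.21) and (4.23), replacing $\langle h,y\rangle$ by $\tilde\sigma\{\rho(u_y)-\rho(u_y')\}$ costs at most $C_a\varepsilon^{1/2}D\le D/a$. Since $-1<\psi'<0$, the function $\psi$ decreases and $\rho$ increases. All terms of the new sum thus have the same sign, and

$$\sum_{K\cap K'}|\psi(u_y)-\psi(u'_y)|\,|\rho(u_y)-\rho(u'_y)|\le CD/a.\tag{4.24}$$

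Now consider the true band $B_{T_0}(g)$. Discard those $y$ for which any of the following holds:

- $y\notin K\cap K'$;
- $|\epsilon_y|$ or $|\epsilon'_y|$ exceeds 1;
- $\langle w,y\rangle$ or $\langle\gamma w',y\rangle$ exceeds a large absolute constant $L$.

By (4.21), (4.22) and Lemma 4.4(b), at most $CD(a^2T^{-2}+\varepsilon+L^{-2})$ points are discarded. We may make this less than $cD/\log T_0$.

At the remaining points, $u_y$ and $u'_y$ are at most $4(L+1)$, because $u\le\rho(u)$. On that half-line $-\psi'$ is bounded below by a positive constant, since it tends to 1 at $-\infty$. As $0<\rho'<1$, each corresponding term in (4.24) is at least $c|\rho(u_y)-\rho(u_y')|^2$. So the sum of $\langle h,y\rangle^2$ over the remaining points is at most $CD/a$.

Let $h_\perp$ be the component of $h$ orthogonal to $g$. On $B_{T_0}(g)$ we have $\langle h-h_\perp,y\rangle=O(\delta)$. By Lemma 4.4(b) and (c), the sum of $\langle h_\perp,y\rangle^2$ over the remaining points is at least $2D|h_\perp|^2$. Hence $|h_\perp|\le Ca^{-1/2}$.

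Since $\gamma\delta w'-G=\delta(\theta-v-h)$, it follows that

$$\delta^{-1}\angle(g,w')\le J^{-1}+\varepsilon+Ca^{-1/2}+o_p(1).\tag{4.25}$$

The vector $w'$ was generated from $\mathcal P$ and independent randomization alone. It is therefore a rule.

STEP 3 (Completion). Given $\eta\in(0,1)$, (4.25) provides a unit rule $w$ with $P\{|\bar g-w|\le(J^{-1}+\eta)\delta\}\to1$. Let $\mathcal E$ be the event that the entire cell lies within $C\delta$ of $w$. It is determined by $(\mathcal P,w)$, and for suitable $C$ its probability tends to 1 by Theorem 2.1. The centroid minimizes conditional mean squared distance, so

$$E(|\bar g-\hat g|^2;\mathcal E)\le E(|\bar g-w|^2;\mathcal E)\le\{(J^{-1}+\eta)^2+o(1)\}\delta^2.$$

Since $\eta$ is arbitrary, this and (4.20) imply that both $\delta^{-1}|\bar g-\hat g|$ and $\delta^{-1}\angle(g,\hat g)$ tend to $1/J$ in probability. This proves (b).

For (c), let $w$ be uniform on the cell, and put $h=(\bar g-\hat g)/\delta$ and $h'=(w-\hat g)/\delta$. Both have length tending to $1/J$. For fixed real $t$, apply (4.20) to the rule $\hat g+t\delta h'$. This gives $|h-th'|\ge J^{-1}-o_p(1)$, and hence

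$$2t\langle h,h'\rangle\le t^2J^{-2}+o_p(1).$$

Taking $t$ small and of either sign shows that $\langle h,h'\rangle\to0$. Thus $|h-h'|\to\sqrt2/J$, which is (c). $\square$
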